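\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newcommand{\Om}{\Omega}\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\GD}{\Gamma_D}\newcommand{\GN}{\Gamma_N}\newcommand{\dn}{\partial_n}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textsc{How many Global Relations are needed? A sharp stability law for Fokas collocation of the planar Laplacian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

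\begin{document}
\maketitle

\begin{abstract}\noindent
The numerical Fokas method, and the FokasNets built on it, recover missing boundary data by imposing the Global Relation at finitely many spectral points. We determine how many points this takes for the planar Laplacian with Dirichlet or mixed conditions, polynomial traces of degree $N$ on each side, and energy norms. On a polygon with largest interior angle $\alpha\pi$, the least number of points that gives a uniformly stable method has order $N$ if $\alpha<1$, and order $N^{2/(2-\alpha)}$ if $\alpha\ge1$. Thus an L-shaped domain needs order $N^4$ points, wherever they are placed. For $p\ge CN$ points of modulus at most $cp$, which includes harmonic polynomial tests, we bound the stability constant above and below by exponentials in $(N^2/p^{2-\alpha})^{1/\alpha}$. This law also holds on piecewise analytic domains without cusps. We give explicit stable sets of $O(N)$ points for $\alpha<1$ and prove that virtual sides restore this count on every polygon. Finally, we establish a Runge phenomenon: if the number and the moduli of the points are $O(N)$, every linear completion rule diverges exponentially, along a subsequence, for some Dirichlet problem whose solution is harmonic beyond the boundary.
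\end{abstract}

\section{Introduction}\label{sec:intro}

The Global Relation (GR) of the Fokas method \cite{fokas} couples the Dirichlet and Neumann traces of a solution. For the Laplacian it is Green's identity tested with $e^{\lambda z}$, $\lambda\in\CC$. It becomes a numerical method when the unknown traces are expanded in a finite basis and the identity is imposed at finitely many values of $\lambda$ \cite{ffx}. Following \cite{ff}, the usual basis consists of Legendre polynomials on each side, and the system is overdetermined \cite{hfs,cff,colbrook}. The method is a relative of the null-field equations of scattering theory \cite{spence}.

Georgiou, Shukla, Fokas and Karniadakis \cite{gsfk} have placed this finite system inside the training of Physics-Informed Neural Networks. In their FokasNets the system supplies the missing boundary values, and the network corrects only the interior. Their approximation theorems assume that the solve is stable enough to control its consistency error under refinement. They use harmonic polynomial tests on the disk and exponential tests on quadrilaterals, and they list more general geometries as a next step. Both the assumption and that step lead to the same question: \emph{how many Global Relations, and which ones, determine traces of degree $N$ stably?}

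On convex polygons, Ashton proved that the full GR is well posed and derived convergent Galerkin methods from it \cite{ashton}; see also \cite{ashtoncrooks}. These methods integrate over a continuum of spectral points. Exponential bases on convex polygons go back to Levin and Lyubarskii \cite{ll}. For Legendre collocation, the number and position of the points have been chosen by experiment \cite{ff,hfs}, and we know of no stability theorem. Colbrook, Flyer and Fornberg \cite{cff} found severe ill-conditioning on non-convex polygons and avoided it by cutting the domain along virtual sides. Convexity is expected to matter in a similar way for evanescent plane waves \cite[Remark 2.4]{epw}. These observations leave open whether better points, preconditioning or higher precision could remove the difficulty.

The closest quantitative results concern sampling on an interval. Coppersmith and Rivlin \cite{cr} showed that a polynomial of degree $N$ bounded at $p$ equispaced points can be as large as $\exp(cN^2/p)$. Platte, Trefethen and Kuijlaars \cite{ptk} deduced a barrier for all stable algorithms. For $p$ Fourier coefficients, $p\asymp N^2$ suffices \cite{hg}. Adcock, Hansen and Shadrin \cite{ahs} proved the lower bound $\exp(cN^2/p)$ in that setting and conjectured a matching upper bound. The exponent that we obtain has the same form as the one in the lower bound of Adcock, Platte and Shadrin \cite{aps} for nodes with a Jacobi density. In these works the distribution of the samples is prescribed. Here the samples are values of a Laplace transform at arbitrary complex points, and each of them mixes all the sides.

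We work with the planar Laplacian, at least one Dirichlet side, energy norms, and exact integrals and arithmetic. Let $\alpha\pi$ be the largest interior angle. Let $\kappa$ be the reciprocal of the inf-sup constant of the finite GR with $p$ points; it does not depend on bases, weights or preconditioners. Our contributions are the following.
\begin{enumerate}
\item On every polygon we find the least number of points that keeps $\kappa$ bounded (Theorem~\ref{thm:count}):
\[
 p\asymp N\quad\text{if }\alpha<1,\qquad\qquad p\asymp N^{2/(2-\alpha)}\quad\text{if }\alpha\ge1 .
\]
For non-convex polygons the lower bound comes from a Bernstein--Walsh inequality that is uniform in the frequencies. It shows that near a re-entrant vertex no $p$ exponentials resolve a finer scale than polynomials of degree comparable to $p$.

\item On every curvilinear polygon, and for any $p\ge CN$ points of modulus at most $cp$, we prove (Theorem~\ref{thm:law})
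\[
 c\,e^{cM}\le\kappa\le C\,e^{CM},\qquad M=\bigl(N^2/p^{2-\alpha}\bigr)^{1/\alpha}.
\]
If $\alpha>1$, the lower bound holds without any restriction on the points (Theorem~\ref{thm:lower}).

\item For polygons with $\alpha<1$ we give explicit stable sets of $O(N)$ points. We deduce that the virtual sides of \cite{cff} give a quasi-optimal method with $O(N)$ points on every polygon (Corollary~\ref{cor:virtual}).

\item We show that the instability causes divergence for smooth data. This includes a Runge phenomenon when the number and moduli of the points grow in proportion to $N$ (Theorem~\ref{thm:runge}). It also includes Poisson problems on which FokasNets with too few relations fail for every choice of network (Theorem~\ref{thm:div} and Remark~\ref{rem:nets}).
\end{enumerate}

Section~\ref{sec:prelim} defines the finite GR and its stability constant. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:poly} contains the constructions for polygons, and Section~\ref{sec:div} treats convergence and divergence.

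\section{Problem setting and preliminaries}\label{sec:prelim}

We identify $\R^2$ with $\CC$. A \emph{curvilinear polygon} is a bounded Jordan domain $\Om$ whose boundary $\Gamma$ consists of $J\ge2$ sides $\Gamma_j=\gamma_j([-1,1])$, oriented counterclockwise. Each $\gamma_j$ is holomorphic and injective near $[-1,1]$ and has constant speed on $[-1,1]$. The sides $\Gamma_{j-1}$ and $\Gamma_j$ meet at the vertex $a_j$, with interior angle $\alpha_j\pi\in(0,2\pi)$. We call $\Om$ a \emph{polygon} if the sides are segments. The value $\alpha_j=1$ is allowed; it occurs when the boundary condition changes in the middle of a straight edge. Each side belongs to $\GD$ or to $\GN$, and $\GD\ne\emptyset$. We set
\[
 \alpha=\max_j\alpha_j,\qquad \beta_j=\frac1{2-\alpha_j},\qquad \beta=\frac1{2-\alpha}.
\]

Let $\nu_j$ be the unit vector bisecting the exterior angle at $a_j$. Let $d(z)$ be the distance from $z$ to $\Gamma$, and $r(z)$ the distance to the set of vertices. We write $D(a,\rho)$ for an open disk, fix $R$ with $\overline\Om\subset D(0,R)$, and put $D_0=D(0,2R)$. Positive constants $c,C$ depend only on $\Om$, its sides and boundary conditions, and on parameters declared fixed. The notation $A\asymp B$ means $cB\le A\le CB$.

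Let $\Phi$ map the exterior of $\overline\Om$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$, and let $h=\log|\Phi|$. The behaviour of conformal maps at corners \cite[Theorem 3.9]{pom} gives $|\Phi'(z)|\asymp\prod_j|z-a_j|^{\beta_j-1}$ on $D_0\setminus\overline\Om$. With Koebe's theorem, this yields
\begin{equation}\label{eq:conf}
 |\Phi(z)-\Phi(a_j)|\le C|z-a_j|^{\beta_j},\qquad h(z)\ge c\,d(z)\,r(z)^{\beta-1},\qquad z\in D_0\setminus\overline\Om .
\end{equation}

\subsection{The Global Relation}

Consider $\Delta u=q$ in $\Om$, with $u$ prescribed on $\GD$ and $\dn u$ on $\GN$. In the semilinear problems of \cite{gsfk}, $q$ is the reaction term minus the forcing. Let $\HH$ be the space of real harmonic functions in $H^1(\Om)$. For a real pair $\xi=(g,w)\in H^{1/2}(\Gamma)\times H^{-1/2}(\Gamma)$, with product norm $\|\xi\|$, define
\[
 b(\xi,\varphi)=\langle w,\varphi\rangle-\langle\dn\varphi,g\rangle,\qquad
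 \|\xi\|_\HH=\sup_{0\ne\varphi\in\HH}\frac{b(\xi,\varphi)}{\|\varphi\|_{H^1(\Om)}} .
\]
All pairings are bilinear. If $F\in H^1(\Om;\CC)$ is holomorphic and $s$ is arclength, the Cauchy--Riemann equations give
\begin{equation}\label{eq:sigma}
 b(\xi,\re F)=\re\langle\sigma,F\rangle,\qquad \sigma=w-\mathrm i\,\partial_sg .
\end{equation}

Let $V=\{g\in H^{1/2}(\Gamma):g=0\text{ on }\GD\}$, and let $V^\perp\subset H^{-1/2}(\Gamma)$ be its annihilator. The unknown traces lie in $X=V\times V^\perp$. Write $(u|_\Gamma,\dn u)=t^{\rm dat}+\xi^\dagger$, where $t^{\rm dat}$ extends the prescribed data (by zero if they vanish) and $\xi^\dagger\in X$. The GR is
\begin{equation}\label{eq:GR}
 b(\xi^\dagger,\varphi)=\ell(\varphi):=\int_\Om q\varphi-b(t^{\rm dat},\varphi),\qquad\varphi\in\HH .
\end{equation}

\begin{lemma}[Well-posedness of the Global Relation]\label{lem:wp}
The map $\xi\mapsto b(\xi,\cdot)$ is an isomorphism from $X$ onto $\HH^*$. In particular, $\|\xi\|\asymp\|\xi\|_\HH$ on $X$.
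\end{lemma}

\begin{proof}
The map is bounded by the trace theorems. Let $v$ be the harmonic extension of $g$. Then $b(\xi,\varphi)=\langle w-\dn v,\varphi\rangle$, so $\|w-\dn v\|_{H^{-1/2}}\le C\|\xi\|_\HH$. Since $\langle w,g\rangle=0$,
\[
 \|\nabla v\|_{L^2}^2=\langle\dn v-w,g\rangle\le C\|\xi\|_\HH\|v\|_{H^1}.
\]
Poincar\'e's inequality gives $\|v\|_{H^1}\le C\|\xi\|_\HH$, and hence $\|\xi\|\le C\|\xi\|_\HH$. If $b(\cdot,\varphi)$ vanishes on $X$, then $\varphi|_\Gamma\in V$ and $\dn\varphi\in V^\perp$. This forces $\nabla\varphi=0$ and $\varphi=0$, so the map is onto.
\end{proof}

\subsection{The finite Global Relation and its completion}

Let $Y_N$ consist of the pairs $(g,w)$ in which $g$ is continuous and, on each side, $g$ and $w$ are polynomials in arclength of degrees at most $N$ and $N-1$. The trace space is $X_N=X\cap Y_N$.

\begin{definition}[Collocation set and stability constant]
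A \emph{collocation set} $\Lambda$ is a list of $p$ complex numbers, with repetitions allowed. Let $E_\Lambda$ be the kernel of $\prod_{\lambda\in\Lambda}(\mathrm d/\mathrm dz-\lambda)$, and let $T_\Lambda=\re E_\Lambda\subset\HH$. We define
\[
 \|\xi\|_\Lambda=\sup_{0\ne\varphi\in T_\Lambda}\frac{b(\xi,\varphi)}{\|\varphi\|_{H^1(\Om)}},\qquad
 \kappa(N,\Lambda)=\sup_{0\ne\xi\in X_N}\frac{\|\xi\|}{\|\xi\|_\Lambda}.
\]
A \emph{completion rule} is a linear map $\mathcal S:T_\Lambda^*\to X_N$ such that $\mathcal S\,b(\xi,\cdot)=\xi$ for all $\xi\in X_N$.
\end{definition}

For distinct points, the tests are the real and imaginary parts of $e^{\lambda z}$. For $\Lambda=(0,\dots,0)$, they are the harmonic polynomials of degree below $p$. Square solves, weighted least squares and fixed compressions of the finite system all give completion rules when they are nonsingular. A rule exists exactly when $\kappa<\infty$. Since $\dim X_N\ge2N-1$ and $\dim T_\Lambda\le2p$, this requires $p\ge N$. Always $\kappa\ge c$.

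The following standard argument shows that $\kappa$ measures the best that any rule can do.

\begin{proposition}[Quasi-optimality]\label{prop:qo}
Suppose $\kappa=\kappa(N,\Lambda)<\infty$.
\begin{enumerate}
\item The rule $\mathcal S$ that minimizes the residual in $T_\Lambda^*$ satisfies, for every perturbation $\tilde\ell$ of $\ell$,
\[
 \|\mathcal S\tilde\ell-\xi^\dagger\|\le C\kappa\Bigl(\inf_{\eta\in X_N}\|\xi^\dagger-\eta\|+\|\tilde\ell-\ell\|_{T_\Lambda^*}\Bigr).
\]
\item If a completion rule satisfies $\|\mathcal S\,b(\xi,\cdot)-\xi\|\le A\inf_{\eta\in X_N}\|\xi-\eta\|$ for all $\xi\in X$, then $A\ge c\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1), $b(\mathcal S\tilde\ell,\cdot)$ is an orthogonal projection of $\tilde\ell$, so $\|\mathcal S\|\le\kappa$. Apply this to $\tilde\ell-b(\eta,\cdot)$. For (2), choose $\xi\in X_N$ with $\|\xi\|=1$ and $\|\xi\|_\Lambda=1/\kappa$. By the Hahn--Banach theorem and Lemma~\ref{lem:wp}, some $\xi'\in X$ with $\|\xi'\|\le C/\kappa$ has $b(\xi',\cdot)=b(\xi,\cdot)$ on $T_\Lambda$. The rule maps these data to $\xi$, so $1\le(A+1)C/\kappa$. Also $A\ge1$.
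\end{proof}

The bounds below are expressed through
\begin{equation}\label{eq:M}
 M_j=\bigl(N^2/p^{2-\alpha_j}\bigr)^{1/\alpha_j},\qquad M=\bigl(N^2/p^{2-\alpha}\bigr)^{1/\alpha}=N\,(N/p)^{1/(\alpha\beta)} .
\end{equation}
Both are at most $N$ when $p\ge N$. We will use the identity $2\beta_j-1=\alpha_j\beta_j$.

\section{Resolution limits of the finite Global Relation}\label{sec:lower}

In this section we construct polynomial traces that the finite GR hardly detects. They are concentrated near a vertex, at a scale that the tests cannot resolve.

\subsection{Exponential sums near a vertex}

Tur\'an's lemma, in Nazarov's form \cite{nazarov}, states that for real intervals $I'\subset I$ and $f\in E_\Lambda$,
\begin{equation}\label{eq:turan}
 \sup_I|f|\le e^{|I|\max_\Lambda|\re\lambda|}\bigl(C|I|/|I'|\bigr)^{p-1}\sup_{I'}|f| .
\end{equation}
Repeated exponents are covered by passing to the limit. The dependence on $\Lambda$ disappears if $f$ is controlled on both sides of a gap.

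\begin{lemma}[Two-sided Tur\'an inequality]\label{lem:turan}
For every collocation set of $p$ points and every $f\in E_\Lambda$,
\[
 |f(0)|\le700^p\max\{|f(t)|:t\in\R,\ \tfrac12\le|t|\le1\}.
\]
\end{lemma}

\begin{proof}
Put $f_n=f(n/(2p))$, $w_\lambda=e^{\lambda/(2p)}$ and
\[
 P(w)=\sum_{i=0}^pP_iw^i=\prod_{\lambda\in\Lambda}\frac{w-w_\lambda}{\max(1,|w_\lambda|)} .
\]
Then $\sum_i|P_i|\le2^p$, and $\sum_iP_if_{n+i}=0$ for all $n\in\mathbb Z$. For every $s\ge0$,
\[
 \int_1^2\log\frac{|t-s|}{\max(1,s)}\,\mathrm dt\ge-\log(8e).
\]
For $s\le4$ this follows from $\int_1^2\log|t-s|\,\mathrm dt\ge-\log(2e)$, and for $s>4$ the quotient is at least $1/2$. Summing over $s=|w_\lambda|$, we find $t\in[1,2]$ with $|P|\ge(8e)^{-p}$ on $|w|=t$. The Laurent coefficients $u_n$ of $1/P$ on this circle satisfy $|u_n|\le(8e)^pt^{-n}$. Define $v_n$ by
\[
 \sum_{n=-2p}^{2p}v_nw^n=P(w)\sum_{n=-2p}^{p}u_nw^n .
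\]
The recurrence gives $\sum_nv_nf_n=0$. The truncation does not affect $v_n$ for $|n|\le p$, so $v_0=1$ and $v_n=0$ for $0<|n|\le p$. Therefore $f_0=-\sum_{p<|n|\le2p}v_nf_n$. Finally, $\sum_n|v_n|\le2^p(3p+1)(8e)^p4^p\le700^p$.
\end{proof}

Fix $L>0$. We call $\Lambda$ \emph{admissible at $a_j$} if
\[
 \alpha_j>1\qquad\text{or}\qquad\max_{\lambda\in\Lambda}|\lambda|\le Lp .
\]
At a re-entrant vertex every set is admissible, and $L$ plays no role. Let $\Om_\rho=\{z\in\Om:d(z)\ge\rho\}$. For polynomials, the scale $p^{-(2-\alpha_j)}$ in the next inequality is classical; see \cite{melenk} for its role in harmonic approximation. We need it uniformly in the frequencies.

\begin{proposition}[Bernstein--Walsh inequality at a vertex]\label{prop:bw}
There is $\rho_0>0$ such that, if $\Lambda$ is admissible at $a_j$, then
\[
 \sup_{D(a_j,\rho)}|f|\le\exp\bigl(Cp\rho^{\beta_j}\bigr)\sup_{\Om_\rho}|f|,\qquad f\in E_\Lambda,\quad0<\rho\le\rho_0 .
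\]
\end{proposition}

\begin{proof}
Write $a=a_j$ and $\nu=\nu_j$. We first find $r_1>0$ and a compact set $\mathcal K\subset\Om$, both independent of $\Lambda$, with
\begin{equation}\label{eq:hull}
 \sup_{D(a,r_1)}|f|\le C^p\sup_{\mathcal K}|f| .
\end{equation}
If $\alpha_j>1$, the two segments $\{a+\mathrm it\nu:t_0/2\le|t|\le t_0\}$ lie in $\Om$ for a small $t_0$. So does the union $\mathcal K$ of their translates by vectors of length at most $r_1$, for a small $r_1$. For $z\in D(a,r_1)$, apply Lemma~\ref{lem:turan} to $t\mapsto f(z+\mathrm it_0t\nu)$. If instead $\max|\lambda|\le Lp$, let $\mathcal K$ be a closed disk in $\Om$ and apply \eqref{eq:turan} on lines through its centre. In this case \eqref{eq:hull} holds with $D_0$ in place of $D(a,r_1)$.

Near $a$, the domain lies above a Lipschitz graph in the direction $-\nu$. Hence there are $A>0$ and $r_2<r_1/2$ such that $z-A\rho\nu\in\Om_\rho$ for all $z\in\overline\Om\cap\overline{D(a,r_2)}$ and all small $\rho$. For small $\rho$ we also have $\mathcal K\subset\Om_\rho$. Normalize $\sup_{\Om_\rho}|f|=1$. The subharmonic function $v(z)=\log|f(z-A\rho\nu)|$ is at most $Cp$ on $\overline{D(a,r_2)}$, and at most $0$ on the part of this disk in $\overline\Om$.

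Let $\omega$ be the harmonic measure, in $D(a,r_2)\setminus\overline\Om$, of the circular part of the boundary. The maximum principle gives $v\le Cp\,\omega$ there. The function $\omega\circ\Phi^{-1}$ vanishes on an arc of the unit circle around $\Phi(a)$, so it is Lipschitz near $\Phi(a)$ by reflection. By \eqref{eq:conf}, $\omega(z)\le C|z-a|^{\beta_j}$. Every point of $D(a,\rho)$ has the form $z-A\rho\nu$ with $|z-a|\le(A+1)\rho$, and the claim follows.
\end{proof}

\subsection{Traces concentrated at a vertex}

Fix $a=a_j$ and either side at $a$. Parametrize this side with constant speed by $z(x)$, $0\le x\le1$, with $z(0)=a$. We regard a Lipschitz function $G$ on $[0,1]$ with $G(0)=G(1)=0$ as a function on $\Gamma$ that vanishes off this side. Put $\xi[G]=(G,0)$ if the side lies in $\GN$, and $\xi[G]=(0,\partial_sG)$ otherwise. Then $\xi[G]\in X$ and $\|\xi[G]\|\asymp\|G\|_{H^{1/2}(\Gamma)}$. For entire $F$, \eqref{eq:sigma} and integration by parts give
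\begin{equation}\label{eq:pair}
 |b(\xi[G],\re F)|\le\Bigl|\int_0^1G(x)\,F'(z(x))\,z'(x)\,\mathrm dx\Bigr| .
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

\begin{lemma}[Concentrated polynomials]\label{lem:needle}
Let $1\le k\le c_0N$ be an integer, where $c_0$ is a small constant. There are $\rho\asymp k^2/N^2$ and a real polynomial $G$ of degree at most $N$, divisible by $x(1-x)^k$ and with $\max_{[0,1]}|G|=1$, such that the following hold for $G_0=\chi(x/\rho)G$ and $G_1=G-G_0$:
\begin{enumerate}
\item $|G(x)|\le(\rho/(4x))^k$ for $\rho\le x\le1$;
\item $\int_0^1G_0(x)x^i\,\mathrm dx=0$ for $0\le i<k$;
\item $\|\xi[G]\|\ge c/k$ and $\|\xi[G_1]\|\le Ck2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lfloor N/(4k)\rfloor$ and $\rho=(144/n)^2$. The Fej\'er kernel $K(x)=(\sin n\theta/(n\sin\theta))^2$, with $x=\sin^2\theta$, is a polynomial of degree $n-1$. It satisfies $0\le K(x)\le1/(n^2x)$ on $(0,1]$, and $K\ge1/3$ on $[0,n^{-2}]$. Consider $G=QK^{4k}$, where $Q$ is $x(1-x)^k$ times a polynomial of degree at most $k$. Then $\deg Q\le3k$ and $\deg G\le4kn\le N$. These $G$ form a space of dimension $k+1$, so a nonzero one satisfies (2). Normalize it by $\max_{[0,1]}|G|=1$.

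Now $|Q|\le3^{4k}$ on $[0,n^{-2}]$. Chebyshev's inequality gives $|Q(x)|\le3^{4k}(4n^2x)^{3k}$ for $x\ge n^{-2}$. Hence $|G(x)|\le(5184/(n^2x))^k$ on $[n^{-2},1]$, which proves (1).

By (1), $|G|$ attains its maximum in $[0,\rho]$. Markov's inequality gives $|G'|\le2N^2$, so $|G|\ge1/2$ on a subinterval of $[0,2\rho]$ of length $1/(4N^2)$. In the double integral defining the $H^{1/2}$ seminorm, restrict one variable to the other side at $a$, where $G=0$. This gives
\[
 \|G\|_{H^{1/2}}^2\ge c\int_0^1\frac{G(x)^2}{x}\,\mathrm dx\ge\frac c{N^2\rho}\ge\frac c{k^2}.
\]
Again by (1), $\|G_1\|_{L^2}\le4^{-k}\rho^{1/2}$ and $\|G\|_{L^2}\le(2\rho)^{1/2}$. The $L^2$ Markov inequality $\|G'\|_{L^2}\le CN^2\|G\|_{L^2}$ gives $\|G_1\|_{H^1}\le CN^2\rho^{1/2}$. By interpolation, $\|G_1\|_{H^{1/2}}^2\le C4^{-k}N^2\rho\le Ck^24^{-k}$.
\end{proof}

Since $b(\xi[G_1],1)=0$, part (3) and Poincar\'e's inequality imply
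\begin{equation}\label{eq:far}
 |b(\xi[G_1],\varphi)|\le Ck2^{-k}\|\nabla\varphi\|_{L^2(\Om)},\qquad\varphi\in\HH .
\end{equation}

\begin{theorem}[Lower bound for the stability constant]\label{thm:lower}
Let $\Om$ be a curvilinear polygon, and let $\Lambda$ be admissible at $a_j$. Then
\[
 \kappa(N,\Lambda)\ge c\exp(cM_j).
\]
More precisely, there is $c_1>0$ such that for $p\ge N$, $1\le k\le c_1M_j$ and $\varphi\in T_\Lambda$,
\begin{equation}\label{eq:invisible}
 |b(\xi[G_0],\varphi)|\le C2^{-k}\rho\sup_{\Om_\rho}|\nabla\varphi|,\qquad
 |b(\xi[G],\varphi)|\le Ck2^{-k}\|\nabla\varphi\|_{L^2(\Om)} .
\end{equation}
\end{theorem}

\begin{proof}
Since $k\le c_1N$, the scale $\rho$ is as small as we wish when $c_1$ is small. Write $\varphi=\re F$ with $F\in E_\Lambda$. Then $F'\in E_\Lambda$ and $|F'|=|\nabla\varphi|$. By Proposition~\ref{prop:bw}, the function $F'(z(x))z'(x)$ is bounded on the complex disk $|x|\le8\rho$ by
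\[
 A=C\exp(Cp\rho^{\beta_j})\sup_{\Om_\rho}|\nabla\varphi| .
\]
On $[0,2\rho]$ it differs from its Taylor polynomial of degree $k-1$ by at most $2\cdot4^{-k}A$. By \eqref{eq:pair} and Lemma~\ref{lem:needle}(2), $|b(\xi[G_0],\varphi)|\le4\rho\,4^{-k}A$. Moreover,
\[
 p\rho^{\beta_j}\le Cp\,(k/N)^{2\beta_j}=Ck\,(k/M_j)^{\alpha_j\beta_j}.
\]
For small $c_1$, the exponential in $A$ is therefore at most $2^k$. This proves the first bound in \eqref{eq:invisible}. The second follows from \eqref{eq:far} and the mean value estimate $\rho\sup_{\Om_\rho}|\nabla\varphi|\le\|\nabla\varphi\|_{L^2(\Om)}$.

If $p\ge N$ and $c_1M_j\ge1$, take $k=\lfloor c_1M_j\rfloor$. Then $\kappa\ge c2^k/k^2\ge c\exp(cM_j)$. In the remaining cases, use $\kappa=\infty$ or $\kappa\ge c$.
\end{proof}

A vertex with angle $\pi$ may lie on the boundary of the convex hull, where Lemma~\ref{lem:turan} does not apply. It needs a separate argument.

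\begin{proposition}[Vertices with angle $\pi$]\label{prop:flat}
Let $\Om$ be a polygon with $\alpha_j=1$ for some $j$, and fix $\kappa_0$. If $\Lambda$ is any collocation set with $\kappa(N,\Lambda)\le\kappa_0$, then $p\ge cN^2$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. After a similarity and possibly a reflection, $z(x)=x$ and $\Om$ agrees with the upper half-plane near $0$. Put $U(x,y)=G_0(x)(1-N^2y)_+$. This function is supported in $S=[0,2\rho]\times[0,N^{-2}]$ and has $|\nabla U|\le CN^2$, so $\|\nabla U\|_{L^2(S)}\le Ck$. Stokes' theorem gives $|\int G_0F'\,\mathrm dx|\le Ck\|F'\|_{L^2(S)}$.

An inequality of Borwein and Erd\'elyi \cite{be} (see \cite[Lemma 12.5]{erdelyi}) states that $|f(x)|^2\le(p/\delta)\int_{x-\delta}^{x+\delta}|f|^2$ for every sum $f$ of $p$ complex exponentials. Repeated exponents again follow by a limit. Apply it to $F'$ on each horizontal line, with a small fixed $\delta$. We obtain $\|F'\|_{L^2(S)}^2\le Cp\rho\|F'\|_{L^2(\Om)}^2$. Together with \eqref{eq:pair}, \eqref{eq:far} and $\|\xi[G]\|\ge c/k$, this gives
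\[
 1/\kappa_0\le Ck^3\sqrt p/N+Ck^22^{-k}.
\]
Now fix $k$ so that the last term is at most $1/(2\kappa_0)$.
\end{proof}

\section{Stability analysis of the finite Global Relation}\label{sec:upper}

We now prove that Theorem~\ref{thm:lower} is sharp. If a trace nearly annihilates the tests, its Cauchy transform is small outside a thin exterior layer. We show that the Cauchy transform of a polynomial trace cannot concentrate in that layer.

\subsection{The Cauchy transform of a polynomial trace}

In this subsection $\xi\in Y_N$, $\|\xi\|\le1$, and $N\ge N_0$ for a large constant $N_0$. With $\sigma$ as in \eqref{eq:sigma}, put
\[
 f(z)=\int_\Gamma\frac{\sigma(\zeta)\,\mathrm ds(\zeta)}{z-\zeta}.
\]
A functional $\mu\in H^1(\Om;\CC)^*$ defines a distribution supported in $\overline\Om$, with Cauchy transform $\mu*z^{-1}$. For any disk $D$, convolution with $z^{-1}$ maps $L^2(D)$ boundedly into $H^1(\Om)$. By duality,
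\begin{equation}\label{eq:cauchy}
 \|\mu*z^{-1}\|_{L^2(D)}\le C_D\|\mu\| .
\end{equation}
In particular, $\|f\|_{L^2(D_0)}\le C$.

\begin{lemma}[Reduction to the exterior]\label{lem:ext}
We have $\|\xi\|_\HH\le C\|f\|_{L^2(D_0\setminus\Om)}$. For every $\Lambda$ there is $\mu\in H^1(\Om;\CC)^*$, vanishing on $E_\Lambda$ and with $\|\mu\|\le C$, such that $f_0=\mu*z^{-1}$ satisfies
\[
 \|f-f_0\|_{L^2(D_0)}\le C\|\xi\|_\Lambda .
\]
\end{lemma}

\begin{proof}
Write $\varphi\in\HH$ as $\re F$, with $F$ holomorphic and $\|F\|_{H^1}\le C\|\varphi\|_{H^1}$. Extend $F$ boundedly to $\tilde F\in H^1_0(D_0)$. Since $\bar\partial f=\pi\sigma\,\mathrm ds$, we have $\pi\langle\sigma,F\rangle=-\int_{D_0\setminus\Om}f\,\bar\partial\tilde F$. This proves the first claim. By \eqref{eq:sigma}, $\sigma$ has norm at most $\|\xi\|_\Lambda$ as a functional on $E_\Lambda\subset H^1(\Om;\CC)$. Let $\mu_1$ be a norm-preserving extension, put $\mu=\sigma-\mu_1$, and use \eqref{eq:cauchy}.
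\end{proof}

For $\delta>0$, define the exterior layer
\[
 U_\delta=\{z\in D_0\setminus\overline\Om:\ d(z)\le\delta\sqrt{r(z)}/N\}.
\]

\begin{lemma}[Continuation and non-concentration]\label{lem:struct}
There are constants $r_*,\delta_0>0$ with the following properties.
\begin{enumerate}
\item Let $a=a_j$ and $z=a+\nu_jte^{\mathrm i\theta}$, so that exterior points with $t\le r_*$ have $|\theta|<\pi$. The function $W=(z-a)f(z)$ continues analytically from these points to $0<t\le r_*$, $|\theta|\le3\pi$, and satisfies $|W|\le Ce^{CN\sqrt t}$ there. If also $t\le N^{-2}$, then $|W|\le CN\sqrt t$.
\item For $0<\delta\le\delta_0$, we have $\int_{U_\delta}|f|^2\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the density on a side.} On $\Gamma_j$ write $\sigma\,\mathrm ds=Q(x)\,\mathrm dx$, where $z=\gamma_j(x)$ and $\deg Q\le N-1$. Expand $Q(\cos\theta)\sin\theta=\sum_{n=1}^Ns_n\sin n\theta$, and put $\Sigma=\sum_n|s_n|^2/n$. Define
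\[
 v(\cos\theta)=\sum_n\frac{\bar s_n}n\sin n\theta,\qquad0\le\theta\le\pi,
\]
and $v=0$ off $[-1,1]$. The harmonic extension of $v$ to the lower half-plane equals $\sum_nn^{-1}\bar s_ne^{-n\tau}\sin n\theta$ at $\cos(\theta+\mathrm i\tau)$. Its Dirichlet integral is $\pi\Sigma/2$. Transferred to $\Gamma$, the function $v$ therefore has $H^{1/2}$ norm at most $C\Sigma^{1/2}$. Since $\langle\sigma,v\rangle=\pi\Sigma/2$ and $\|\sigma\|_{H^{-1/2}}\le C$, we get $\Sigma\le C$.

Let $\mathcal B_\tau=\{\cos\zeta:|\im\zeta|<\tau\}$ be a Bernstein ellipse. Define $P_j$ by $P_j(\gamma_j(x))\gamma_j'(x)=Q(x)$, so that $\sigma\,\mathrm ds=P_j(z)\,\mathrm dz$ on $\Gamma_j$. For $\tau$ below a fixed $\tau_0$, a change of variables and Parseval's identity give
\begin{equation}\label{eq:ellipse}
 \int_{\gamma_j(\mathcal B_\tau)}|P_j|^2=\int_{\mathcal B_\tau}|Q|^2=\frac\pi2\sum_n\frac{|s_n|^2}n\sinh2n\tau\le Ce^{2N\tau}.
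\end{equation}
By the Plemelj formula, $f$ continues from the exterior across the open side $\Gamma_j$ as $f+2\pi\mathrm iP_j$.

\emph{Step 2: a vertex.} One counterclockwise turn around $a$ adds $2\pi\mathrm i(P_j-P_{j-1})$ to the exterior branch of $f$. For $0<t\le r_*$ this branch can therefore be written as
\begin{equation}\label{eq:log}
 f(z)=(P_j-P_{j-1})(z)\log\frac{z-a}{\nu_jt}+H_t(z),
\end{equation}
with $H_t$ single-valued and holomorphic for $0<|z-a|<4r_*$. The disk $D(a,4t)$ lies in $\gamma_i(\mathcal B_{C\sqrt t})$ for $i=j-1,j$. By \eqref{eq:ellipse}, $|P_i|\le Ct^{-1}e^{CN\sqrt t}$ on $D(a,2t)$. Using $\|f\|_{L^2(D_0)}\le C$ on both the interior and the exterior part of this disk, we obtain $\|H_t\|_{L^2(D(a,2t))}\le Ce^{CN\sqrt t}$. Hence the singularity of $H_t$ is removable, and $|H_t|\le Ct^{-1}e^{CN\sqrt t}$ for $|z-a|\le t$.

Formula \eqref{eq:log} provides the continuation. At $|z-a|=t$ it gives the first bound in (1). With $t=N^{-2}$ and $y=N^2|z-a|\le1$, it gives $|W|\le Cy(1+|\log y|)\le C\sqrt y$. This is the second bound.

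\emph{Step 3: the layer.} For $t<N^{-2}$, the circle $|z-a_j|=t$ meets $U_\delta$ in a set of length at most $C\delta\sqrt t/N$. On that set $|f|^2\le CN^2/t$. Integration in $t$ gives a contribution of at most $C\delta$.

Now let $z\in U_\delta$ with $r(z)\ge N^{-2}$, and put $\varrho(z)=\sqrt{r(z)}/N\le r(z)$. For $x\in[-1,1]$ and $\tau\le1$, the ellipse $\mathcal B_\tau$ contains $D(x,c\tau\sqrt{1-x^2})$. So, for small $\delta_0$, the disk $D_z=D(z,\delta_0\varrho(z))$ avoids all sides except the nearest one, $\Gamma_j$, and lies in $\gamma_j(\mathcal B_{1/N})$. Put
\[
 \tilde f=|f|+2\pi\sum_j|P_j|\,1_{\gamma_j(\mathcal B_{1/N})}.
\]
Then $\|\tilde f\|_{L^2(D_0)}\le C$ by \eqref{eq:ellipse}. The mean value inequality for the continuation of $f$ gives $|f(z)|^2\le C\varrho(z)^{-2}\int_{D_z}\tilde f^2$. For fixed $\zeta$, the points $z$ with $\zeta\in D_z$ have $\varrho(z)\asymp\varrho(\zeta)$. They lie within $C\varrho(\zeta)$ of $\zeta$ and within $C\delta\varrho(\zeta)$ of $\Gamma$, so they fill an area of at most $C\delta\varrho(\zeta)^2$. Fubini's theorem proves (2).
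\end{proof}

\begin{lemma}[Exterior decay]\label{lem:decay}
If $\max_\Lambda|\lambda|\le p/(20R)$, then the function $f_0$ of Lemma~\ref{lem:ext} satisfies
\[
 \|f_0\|_{L^2(D_0\cap\{h>t\})}\le Ce^{-cpt},\qquad0\le t\le1 .
\]
\end{lemma}

\begin{proof}
The entire function $A(\lambda)=\langle\mu,e^{\lambda z}\rangle$ vanishes on $\Lambda$, with multiplicities, and $|A(\lambda)|\le Ce^{R|\lambda|}$. Divide it by the corresponding $p$ Blaschke factors of the disk $|\lambda|<p/R$. Each factor has modulus at most $1/9$ for $|\lambda|\le p/(20R)$. There we get $|A|\le Ce^p9^{-p}\le C3^{-p}$.

Cauchy's estimate gives $|\langle\mu,z^n\rangle|\le C3^{-p}(20R)^n$ for $n\le p$. For all $n$ we have $|\langle\mu,z^n\rangle|\le CR^n$. The expansion of $f_0$ at infinity now shows that $|f_0|\le C3^{-p}$ for $|z|\ge40R$.

Fix $T\ge1$ with $\{h\ge T\}\subset\{|z|\ge40R\}$, and let $I(t)=\int_{\{t<h<t+T\}}|f_0|^2$. Expand $(f_0\circ\Phi^{-1})(\Phi^{-1})'$ in a Laurent series. This expresses $I$ as a sum of exponentials with nonnegative coefficients, so $I$ is log-convex. We have $I(0)\le C$ by \eqref{eq:cauchy}, and $I(T)\le C9^{-p}$. Hence $I(t)\le C9^{-pt/T}$ for $0\le t\le T$.
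\end{proof}

\subsection{The stability law}

\begin{theorem}[Sharp stability law]\label{thm:law}
Let $\Om$ be a curvilinear polygon. There is $C_0$ such that, for every collocation set of $p\ge C_0N$ points of modulus at most $p/(20R)$,
\[
 c\exp\Bigl(c\bigl(N^2/p^{2-\alpha}\bigr)^{1/\alpha}\Bigr)\le\kappa(N,\Lambda)\le C\exp\Bigl(C\bigl(N^2/p^{2-\alpha}\bigr)^{1/\alpha}\Bigr).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we may assume $N\ge N_0$, since the spaces $X_N$ increase with $N$ and $C_0$ may be enlarged. Let $\Theta$ be a large constant to be fixed at the end. The constants $c,C$ in this proof do not depend on $\Theta$. Put
\[
 r_0=\max\bigl\{N^{-2},(\Theta N/p)^{2/(\alpha\beta)}\bigr\},\qquad m=N\sqrt{r_0}=\max\bigl\{1,\Theta^{1/(\alpha\beta)}M\bigr\}.
\]
Since $\beta-\frac12=\alpha\beta/2$,
\begin{equation}\label{eq:balance}
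 p\,t^\beta\ge\Theta N\sqrt t\qquad\text{for }t\ge r_0 .
\end{equation}
Take $N_0$ and $C_0=C_0(\Theta)\ge\Theta$ so large that $3r_0\le r_*$. Suppose that some $\xi\in X_N$ has $\|\xi\|=1$ and $\|\xi\|_\Lambda\le e^{-\Theta m}$. We show that $f$ is small on all of $D_0\setminus\Om$.

\emph{Step 1: away from the vertices.} Let $\delta=\Theta^{-1/2}$. If $z\in D_0\setminus(\overline\Om\cup U_\delta)$ and $r(z)\ge r_0$, then \eqref{eq:conf} and \eqref{eq:balance} give
\[
 h(z)>c\,\delta\,r(z)^{\beta-1/2}/N\ge c\sqrt\Theta/p .
\]
Lemmas~\ref{lem:ext}, \ref{lem:struct}(2) and \ref{lem:decay} yield
\begin{equation}\label{eq:away}
 \int_{(D_0\setminus\Om)\cap\{r\ge r_0\}}|f|^2\le C\bigl(\Theta^{-1/2}+e^{-2\Theta}+e^{-c\sqrt\Theta}\bigr).
\end{equation}

\emph{Step 2: at distance $r_0$ from a vertex.} Write $z=a_j+\nu_jr_0e^\zeta$ and regard $W$ as a function of $\zeta$. On a small fixed disk about $\zeta=0$, the point $z$ is exterior and $h(z)\ge cr_0^\beta\ge c\Theta m/p$. Also $|W|^2\,\mathrm dA(\zeta)=|f|^2\,\mathrm dA(z)$. By Lemmas~\ref{lem:ext} and~\ref{lem:decay}, $|W|\le Ce^{-c\Theta m}$ on the disk of half the radius.

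Let $v=\log|W/C_1|$, with $C_1$ large. Then $v\le-c\Theta m$ on that smaller disk, and Lemma~\ref{lem:struct}(1) gives
\begin{equation}\label{eq:growth}
 v(\zeta)\le C_2m\,e^{\re\zeta/2}\qquad\text{for }\re\zeta\le1,\ |\im\zeta|\le3\pi .
\end{equation}
Apply the two-constants theorem in the rectangle $|\re\zeta|<1$, $|\im\zeta|<3\pi$, with the smaller disk removed. For large $\Theta$ it gives $v+C_2m\le-c_2\Theta m$ on the segment $[-2\pi\mathrm i,2\pi\mathrm i]$.

\emph{Step 3: inside that distance.} On the half-strip $\re\zeta<0$, $|\im\zeta|<2\pi$, consider
\[
 v(\zeta)+C_2m\re e^{\zeta/2}+c_2\Theta m\re e^{\zeta/4}.
\]
This function is subharmonic and bounded above. It is at most $0$ on the vertical side by Step 2. On the horizontal sides, $\re e^{\zeta/4}=0$ and $\re e^{\zeta/2}=-e^{\re\zeta/2}$, so it is at most $0$ by \eqref{eq:growth}. By the Phragm\'en--Lindel\"of principle, it is at most $0$ throughout.

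Exterior points have $|\im\zeta|<\pi$. For these, $\re e^{\zeta/2}\ge0$ and $\re e^{\zeta/4}\ge e^{\re\zeta/2}/\sqrt2$. With $t=|z-a_j|\le r_0$ we have $me^{\re\zeta/2}=N\sqrt t$, and so $|W|\le Ce^{-c\Theta N\sqrt t}$. Using also the second bound of Lemma~\ref{lem:struct}(1) when $t\le N^{-2}$, we get $|W|^2\le CN\sqrt t\,e^{-c\Theta N\sqrt t}$ for all $t\le r_0$. Therefore
\begin{equation}\label{eq:near}
 \int_{D(a_j,r_0)\setminus\Om}|f|^2\le C\int_0^\infty N\sqrt t\,e^{-c\Theta N\sqrt t}\,\frac{\mathrm dt}t\le\frac C\Theta .
\end{equation}

Lemmas~\ref{lem:wp} and~\ref{lem:ext} give $\|f\|_{L^2(D_0\setminus\Om)}\ge c$. This contradicts \eqref{eq:away} and \eqref{eq:near} once $\Theta$ is large enough. For that $\Theta$, we conclude that $\kappa\le e^{\Theta m}$.
\end{proof}

\begin{remark}[Examples]
If $p=sN$, then $M=Ns^{-(2-\alpha)/\alpha}$. This is $N/s^3$ on a square and $N/s^{1/3}$ on an L-shaped domain. Oversampling thus lowers the growth rate quickly in the first case and very slowly in the second. On a disk divided into two arcs, $\alpha=1$ and harmonic polynomials give Fourier coefficients. The upper bound is then an energy-norm analogue, for $p\ge C_0N$, of the bound conjectured in \cite[(3.9)]{ahs}.
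\end{remark}

\section{Convex and non-convex polygon constructions}\label{sec:poly}

For the points of Theorem~\ref{thm:law}, $p/N$ must tend to infinity on every domain. When all angles are below $\pi$, a sparse family of much larger points removes this cost.

\subsection{Convex polygons}

Let $\Om$ be a polygon with $\alpha<1$. Let $\Lambda_n^\star$ consist of the origin, repeated $n$ times, and the points
\begin{equation}\label{eq:points}
 \bar\nu_j\,n^3/l^2,\qquad1\le j\le J,\quad1\le l\le n .
\end{equation}
This set has $(J+1)n$ points.

\begin{proposition}[Explicit stable points]\label{prop:convex}
For every $\eta>0$ there is $\Theta$ such that, for $n\ge\Theta N$,
\[
 \|\xi\|_\HH\le\eta\|\xi\|+C\|\xi\|_{\Lambda_n^\star},\qquad\xi\in Y_N .
\]
In particular, $\kappa(N,\Lambda_n^\star)\le C$ for $n\ge CN$.
\end{proposition}

\begin{proof}
We may assume $N\ge N_0$ and $\|\xi\|=1$. Take $\mu$ and $f_0$ from Lemma~\ref{lem:ext}. Since $\mu$ annihilates constants, $|f_0|\le C|z|^{-2}$ outside $D_0$. Hence $\|f_0\|_{L^2(\CC\setminus\Om)}\le C$.

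\emph{Step 1: supporting half-planes.} Fix $a=a_j$ and $\nu=\nu_j$, and put $\psi_j=(1-\alpha_j)\pi/2$. For $|\psi|\le\psi_j$ and $y\ge0$, the half-plane
\[
 \Pi(\psi,y)=\{z:\re(e^{\mathrm i\psi}\bar\nu(z-a))>y\}
\]
is disjoint from $\overline\Om$. Let $A(s)=\langle\mu,e^{s\bar\nu(z-a)}\rangle$. In $\Pi(\psi,0)$ we have
\[
 f_0(z)=e^{\mathrm i\psi}\bar\nu\int_0^\infty A(te^{\mathrm i\psi})\exp\bigl(-te^{\mathrm i\psi}\bar\nu(z-a)\bigr)\,\mathrm dt .
\]
Plancherel's theorem gives
\begin{equation}\label{eq:planch}
 \int_{\Pi(\psi,y)}|f_0|^2=\pi\int_0^\infty|A(te^{\mathrm i\psi})|^2e^{-2ty}\,\frac{\mathrm dt}t .
\end{equation}
With $y=0$, this shows that $A(e^\zeta)$ has norm at most $C$ in the Hardy space $H^2$ of the strip $|\im\zeta|<\psi_j$.

\emph{Step 2: the zeros of $A$.} The function $A$ vanishes at $t_l=n^3/l^2$. With $k=1/(1-\alpha_j)$, form the Blaschke product of the sector $|\arg s|<\psi_j$,
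\[
 B(s)=\prod_{l=1}^n\frac{s^k-t_l^k}{s^k+t_l^k}.
\]
Division by $B$ preserves $H^2$ and the boundary moduli. Thus $\int_0^\infty|(A/B)(te^{\mathrm i\psi})|^2\,\mathrm dt/t\le C$ for $|\psi|\le\psi_j$.

Let $s=te^{\mathrm i\psi}$ and $\vartheta=\psi_j-|\psi|$. The $l$-th factor of $B$ has squared modulus $1-4t^kt_l^k\cos(k\psi)/|s^k+t_l^k|^2$. This is at most $1-c\vartheta$ when $t_l\asymp t$. Put $t_*=n/(4eR)$. For $t_*\le t\le n^3$, at least $cn^{3/2}t^{-1/2}$ of the $t_l$ are comparable to $t$. The arithmetic-geometric mean inequality then gives
\[
 |B(s)|^2e^{-2ty}\le\exp\bigl(-c\vartheta n^{3/2}t^{-1/2}-2ty\bigr)\le C\exp\bigl(-c(\vartheta^2n^3y)^{1/3}\bigr).
\]
The final bound also holds for $t>n^3$, because $|B|\le1$. For $t\le t_*$, the zero of order $n$ at the origin gives
\[
 |A(s)|\le C\sum_{i\ge n}\frac{(2Rt)^i}{i!}\le C\Bigl(\frac t{2t_*}\Bigr)^n .
\]
Inserting these bounds in \eqref{eq:planch}, we obtain
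\begin{equation}\label{eq:half}
 \int_{\Pi(\psi,y)}|f_0|^2\le C4^{-n}+C\exp\bigl(-c(\vartheta^2n^3y)^{1/3}\bigr).
\end{equation}

\emph{Step 3: covering.} Let $\delta=\Theta^{-1/2}$ and $z\in D_0\setminus(\overline\Om\cup U_\delta)$, and write $d=d(z)$, $r=r(z)$. There is a side, with outer unit normal $\mathbf n$ and an endpoint $a$, such that
\[
 \re(\bar{\mathbf n}(z-a))\ge cd,\qquad|z-a|\le Cr .
\]
If the point of $\Gamma$ nearest to $z$ is interior to a side, take that side and its nearer endpoint. If it is a vertex, take the adjacent side whose normal is closer to the direction of $z-a$.

Choose a dyadic number $\vartheta$ with $c_3d/(2r)<\vartheta\le c_3d/r$, where $c_3$ is small. Rotating $\mathbf n$ by $\vartheta$ towards the exterior bisector at $a$ preserves the first inequality, with $c/2$ in place of $c$. Since $d>\delta\sqrt r/N$, we have $\vartheta\ge c\delta/N$ and $d\ge c\delta^2/(N^2\vartheta)$. So $z$ lies in one of the $2J$ half-planes $\Pi(\psi,y)$ with $|\psi|=\psi_j-\vartheta$ and $y=c\delta^2/(N^2\vartheta)$. For these half-planes,
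\[
 \vartheta^2n^3y\ge c\,(\delta\Theta)^3\,(\vartheta N/\delta).
\]
There are at most $C\log n$ dyadic values of $\vartheta$. Summing \eqref{eq:half} over them gives
\[
 \int_{D_0\setminus(\Om\cup U_\delta)}|f_0|^2\le C4^{-n}\log n+C\sum_{i\ge0}\exp\bigl(-c\sqrt\Theta\,2^{i/3}\bigr).
\]
The right-hand side tends to zero as $\Theta\to\infty$, uniformly in $N$. Lemmas~\ref{lem:ext} and~\ref{lem:struct}(2) now give the stated inequality. The bound on $\kappa$ follows from Lemma~\ref{lem:wp} by taking $\eta$ small.
\end{proof}

\subsection{The number of Global Relations}

Let $p(N;\kappa_0)$ be the least size of a collocation set $\Lambda$ with $\kappa(N,\Lambda)\le\kappa_0$. No restriction is placed on the position of the points.

\begin{theorem}[Least number of collocation points]\label{thm:count}
Let $\Om$ be a polygon with largest interior angle $\alpha\pi$. For every sufficiently large fixed $\kappa_0$,
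\[
 p(N;\kappa_0)\asymp\begin{cases}N,&\alpha<1,\\[1mm] N^{2/(2-\alpha)},&1\le\alpha<2.\end{cases}
\]
The order is attained by the sets $\Lambda_n^\star$ in the first case, and by harmonic polynomials in the second.
\end{theorem}

\begin{proof}
If $\alpha<1$, combine $p\ge N$ with Proposition~\ref{prop:convex}. If $\alpha\ge1$, apply Theorem~\ref{thm:law} with $\Lambda=(0,\dots,0)$ and $p=\lceil C_0N^{2/(2-\alpha)}\rceil$. Then $M\le1$, which gives the upper bound. If $\alpha>1$, every set is admissible at the vertex with the largest angle. By Theorem~\ref{thm:lower}, $\kappa\le\kappa_0$ forces $M\le C$, that is, $p\ge cN^{2/(2-\alpha)}$. If $\alpha=1$, use Proposition~\ref{prop:flat}.
\end{proof}

\subsection{Virtual sides}

Following \cite{cff}, divide a polygon $\Om$ into finitely many polygons $\Om_i$ with all angles below $\pi$. We require that they meet along whole sides or at vertices, and that their vertices include those of $\Om$. A triangulation will do. The unknowns are pairs $\xi_i=(g_i,w_i)\in Y_N(\Om_i)$. The $g_i$ agree on shared sides and vanish on $\GD$. The $w_i$ cancel on shared sides and vanish on $\GN$. On each piece we impose the GR at the points $\Lambda_n^\star(\Om_i)$.

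\begin{corollary}[Stability with virtual sides]\label{cor:virtual}
For a fixed subdivision and $n\ge CN$, all such families satisfy
\[
 \sum_i\|\xi_i\|\le C\sum_i\|\xi_i\|_{\Lambda_n^\star(\Om_i)} .
\]
Hence residual minimization with $O(N)$ points in total is quasi-optimal, uniformly in $N$.
\end{corollary}

\begin{proof}
The harmonic extensions of the $g_i$ form a function in $H^1(\Om)$ that vanishes on $\GD$, and $\sum_i\langle w_i,g_i\rangle=0$. The proof of Lemma~\ref{lem:wp}, summed over the pieces, gives $\sum_i\|\xi_i\|\le C\sum_i\|\xi_i\|_{\HH(\Om_i)}$. Apply Proposition~\ref{prop:convex} on each piece, with $\eta$ small enough to absorb the first term. Quasi-optimality follows as in Proposition~\ref{prop:qo}.
\end{proof}

\section{Convergence and divergence of the completion}\label{sec:div}

Proposition~\ref{prop:qo} concerns all traces of finite energy. One might hope that smooth problems escape the instability. We show that they do not. In this section $\Om$ is a curvilinear polygon. For each $N$ we are given a collocation set $\Lambda_N$ of $p_N$ points and a completion rule $\mathcal S_N$. The completed traces are $\xi_N=(g_N,w_N)=\mathcal S_N\ell$, with $\ell$ as in \eqref{eq:GR}.

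\subsection{Divergence for smooth data}

\begin{theorem}[Runge phenomenon]\label{thm:runge}
Suppose that $\GN=\emptyset$, $p_N\le LN$ and $\max_{\Lambda_N}|\lambda|\le LN$, with $L$ fixed. There are $c_4>0$ and a function $u$, harmonic in a neighbourhood of $\overline\Om$, such that the completions for the Dirichlet data $u|_\Gamma$ satisfy
\[
 \limsup_{N\to\infty}e^{-c_4N}\|\xi_N\|=\infty .
\]
\end{theorem}

\begin{proof}
Since $N\le p_N\le LN$, the set $\Lambda_N$ is admissible at any vertex $a_j$, and $M_j\asymp N$. For large $N$, take $G$ with $k=\lfloor c_1M_j\rfloor$. By \eqref{eq:invisible} and the Riesz theorem, there is $u_N=\re F\in T_{\Lambda_N}$ with
\[
 \int_\Om\nabla u_N\cdot\nabla\varphi=b(\xi[G],\varphi)\quad(\varphi\in T_{\Lambda_N}),\qquad\|\nabla u_N\|_{L^2}\le\varepsilon_N:=Ce^{-cN}.
\]
The integral equals $b((0,\dn u_N),\varphi)$. So the completion for the data $u_N|_\Gamma$ is $\xi[G]$, whose norm is at least $c/N$.

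Let $U$ be the open $\delta$-neighbourhood of $\overline\Om$. Choose a continuum $\mathcal K'\subset\Om$ that comes within $2\delta$ of every point of $U$. Interior estimates give $|F'|\le C_\delta\varepsilon_N$ on $\mathcal K'$. The version of \eqref{eq:hull} on $D_0$ gives $|F'|\le C^N\varepsilon_N$ there. By Beurling's projection estimate \cite{gm}, the harmonic measure of $\partial D_0$ in $D_0\setminus\mathcal K'$ is at most $C\operatorname{dist}(z,\mathcal K')^{1/2}$. Hence $|F'|\le C_\delta e^{CN\sqrt\delta}\varepsilon_N$ on $U$.

Fix a small $\delta$ and subtract a constant from $u_N$, which does not change the completion. We obtain $\sup_U|u_N|\le Ce^{-2c_4N}$ for some $c_4>0$. The maps $u\mapsto e^{-c_4N}\xi_N$ therefore have unbounded norms on the Banach space of bounded harmonic functions in $U$. The Banach--Steinhaus theorem finishes the proof.
\end{proof}

For smooth sources, divergence persists up to any power of $N$ below the threshold.

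\begin{theorem}[Divergence below the threshold]\label{thm:div}
Suppose that every $\Lambda_N$ is admissible at $a_j$ and that $p_N=O(N^{2/(2-\alpha_j)-\varepsilon})$ for some $\varepsilon>0$. There are $\eta>0$ and $q\in C^\infty(\overline\Om)$ such that, for $\Delta u=q$ with zero boundary data,
\[
 \limsup_{N\to\infty}e^{-N^\eta}\|\xi_N\|=\infty .
\]
If a side at $a_j$ lies in $\GN$, the statement also holds with $\sup_\Gamma|g_N|$ in place of $\|\xi_N\|$.
\end{theorem}

\begin{proof}
Put $2\eta=\varepsilon(2-\alpha_j)/\alpha_j$. For large $N$ we have $k:=\lfloor c_1M_j\rfloor\ge cN^{2\eta}$. Take the corresponding $G$, on a Neumann side at $a_j$ if there is one. Suppose the conclusion fails. The Banach--Steinhaus theorem in the Fr\'echet space $C^\infty(\overline\Om)$ gives an integer $s$ with
\begin{equation}\label{eq:bs}
 \|\xi_N\|\le Ce^{N^\eta}\|q\|_{H^s(\Om)}
\end{equation}
for all $N$ and all smooth $q$. By density, this holds for all $q\in H^s(\Om)$. We construct a very small source whose completion is $\xi[G]$. Constants may now depend on $s$.

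By the first bound in \eqref{eq:invisible} and the Hahn--Banach theorem, there is a vector measure $\varpi$ on $\Om_\rho$, of total variation at most $C2^{-k}$, with $b(\xi[G_0],\varphi)=\int\nabla\varphi\cdot\mathrm d\varpi$ on $T_{\Lambda_N}$. Convolve $\varpi$ with a radial mollifier of radius $\rho/2$, and let $q_0$ be minus the divergence of the result. The mean value property gives $\int q_0\varphi=b(\xi[G_0],\varphi)$ on $T_{\Lambda_N}$. Since $\rho\ge cN^{-2}$, we have $\|q_0\|_{H^s}\le CN^C2^{-k}$.

The function $G_1$ vanishes near $0$ and to order $k$ at $1$, and $k>s+4$ for large $N$. Lemma~\ref{lem:needle}(1) and Markov's inequality on $[\rho,1]$ give $\|G_1\|_{C^{s+4}}\le CN^C4^{-k}$. In the conformal coordinates $z(x+\mathrm iy)$ along the side, define
\[
 u_1=\chi\Bigl(\frac{|y|}{c\,x(1-x)}\Bigr)\cdot\begin{cases}G_1(x),&\text{on a Neumann side},\\ \pm y\,G_1'(x),&\text{on a Dirichlet side},\end{cases}
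\]
for $0<x<1$, and extend $u_1$ by zero to the rest of $\Om$. For small $c$ and the appropriate sign, its Cauchy data are $\xi[G_1]$. The vanishing of $G_1$ at the endpoints compensates for the derivatives of the cutoff, so $\|u_1\|_{H^{s+2}(\Om)}\le C\|G_1\|_{C^{s+4}}$. Green's identity gives $\int\varphi\,\Delta u_1=b(\xi[G_1],\varphi)$.

Thus $q=q_0+\Delta u_1$ has completion $\xi[G]$, and $\|q\|_{H^s}\le CN^C2^{-k}$. Since $\|\xi[G]\|\ge c/N$, this contradicts \eqref{eq:bs}. On a Neumann side, $\xi[G]=(G,0)$ and $\sup|G|=1$, so the same argument applies to $\sup_\Gamma|g_N|$.
\end{proof}

\begin{remark}[Consequence for FokasNets]\label{rem:nets}
For Poisson's equation, the completion in \cite{gsfk} does not depend on the network, and the gated correction vanishes on $\Gamma$. With zero data, every FokasNet then has boundary values $g_N$. Under the hypotheses of the last assertion of Theorem~\ref{thm:div}, the smallest uniform error over all networks is therefore unbounded in $N$.

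That assertion uses only that $p_N\ge N$ and that the rule is linear and reproduces the Dirichlet component of elements of $X_N$. It thus covers rules that eliminate the unknown flux. For example, the tests on the square in \cite{gsfk} lie in $T_\Lambda$ for $\Lambda=\{\pm\mathrm i\pi l:1\le l\le n\}$, and $\alpha_j=1/2$. If that construction is refined with $N\le n\le CN$ and exact integrals, it diverges for some smooth source. This is an asymptotic statement. It does not conflict with the fixed-size experiments or the conditional theorems of \cite{gsfk}.
\end{remark}

\subsection{A barrier for arbitrary reconstructions}

The argument of \cite{ptk} turns Theorem~\ref{thm:lower} into a statement about all methods that use $p$ Global Relations, including nonlinear ones with other trace representations. Fix $\tau>0$. Let $\mathcal A$ consist of those pairs of functions $(g,w)\in X$ for which every $g\circ\gamma_j$ and $w\circ\gamma_j$ has a bounded holomorphic extension to the ellipse $\mathcal B_\tau$. Let $\|\cdot\|_{\mathcal A}$ be the largest supremum of these extensions.

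\begin{corollary}[Best stable convergence rate]\label{cor:barrier}
Suppose $\alpha>1$.
\begin{enumerate}
\item With harmonic polynomial tests and $N\asymp p^{1-\alpha/2}$, residual minimization is uniformly stable for large $p$. Its error is at most $C\exp(-cp^{1-\alpha/2})\|\xi^\dagger\|_{\mathcal A}$.
\item Let $\Lambda_p$ be any sets of $p$ points, and let $1-\alpha/2<s\le1$. Let $\Psi_p:T_{\Lambda_p}^*\to X$ be any maps with $\|\Psi_p(b(\xi,\cdot))-\xi\|\le C\exp(-cp^s)\|\xi\|_{\mathcal A}$ for all $\xi\in\mathcal A$. Then, for some $c'>0$ and all large $p$,
\[
 \sup_{\ell\ne0}\frac{\|\Psi_p(\ell)\|}{\|\ell\|_{T_{\Lambda_p}^*}}\ge\exp\bigl(c'p^{(2s-2+\alpha)/\alpha}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Interpolation at Chebyshev--Lobatto points approximates $\xi^\dagger$ from $X_N$ within $Ce^{-cN}\|\xi^\dagger\|_{\mathcal A}$. So (1) follows from Theorem~\ref{thm:law} and Proposition~\ref{prop:qo}.

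For (2), the bound $\Sigma\le C$ in the proof of Lemma~\ref{lem:struct} implies $\|\xi\|_{\mathcal A}\le Ce^{CN}\|\xi\|$ on $X_N$. Take $N=\lfloor c''p^s\rfloor$ with $c''$ small. For large $p$, the hypothesis gives $\|\Psi_p(b(\xi,\cdot))\|\ge\|\xi\|/2$ on $X_N$, and also $\Psi_p(0)=0$. The supremum is therefore at least $\kappa(N,\Lambda_p)/2$. Apply Theorem~\ref{thm:lower}.
\end{proof}

On an L-shaped domain, the best stable rate of this form for piecewise analytic traces is thus $\exp(-cp^{1/4})$.

\section{Conclusion}

For the planar Laplacian with polynomial traces, the largest interior angle decides how many Global Relations a stable completion needs. Polygons with all angles below $\pi$ need a number proportional to the number of unknowns. A change of boundary condition inside a straight edge raises this to at least order $N^2$. A largest angle $\alpha\pi>\pi$ raises it to $N^{2/(2-\alpha)}$, and no placement of the points improves on harmonic polynomials by more than a constant factor. Virtual sides restore the linear count. These results give refinement rules for the Fokas method and for the linear part of the FokasNet completion.

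Several questions remain. We have not identified the constants in the exponents, or analysed quadrature and rounding errors in residual minimization. The Helmholtz equations, polyhedra and the space--time Global Relation are also not covered here.

\end{document}
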